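\documentclass{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic,enumitem}
\newtheorem{result}{Result}
\def\EE{{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\tilde{O}}

\begin{document}

\title{Bidirectional PageRank Estimation:\\ The Price of Replacing Pushes by Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The bidirectional estimator of Lofgren, Banerjee and Goel approximates Personalized PageRank on undirected graphs from $Q$ adjacency-list probes and $T$ random-walk endpoints whenever $TQ$ is of order $N=d_t/\delta$, the target degree divided by the threshold. We study what is possible below this curve, for a fixed teleport probability, when walks start at the source or target and reveal only their endpoints. The answer is a staircase. With $N^a$ probes and $N^b$ walks, where $a>0$, $1/2<b<1$ and $(1-b)/a$ is not an integer, the optimal approximation ratio on multigraphs is exactly $\lceil (1-b)/a\rceil$. On simple graphs we determine it within a factor of two. On simple graphs, too, the curve $TQ=\Theta(N)$ is optimal for small constant relative error throughout the range $Q\le T$. With $N^b$ walks and no probes, the optimal ratio is $\Theta(\log N)$. The staircase also holds for the heat kernel at any fixed time.
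\end{abstract}

\section{Introduction}

Personalized PageRank (PPR) measures how close a target node $t$ is to a source node $s$. Write $p_s^\ell[t]$ for the probability that an $\ell$-step random walk from $s$ ends at $t$. For a teleport probability $\alpha\in(0,1)$, which we treat as a constant, the PPR is
\begin{equation}\label{eq:ppr}
\pi_s[t]=\sum_{\ell\ge0}\alpha_\ell\,p_s^\ell[t],\qquad \alpha_\ell=\alpha(1-\alpha)^\ell .
\end{equation}
A local estimator is given a threshold $\delta$ and must be accurate for scores above it. On undirected graphs the natural size parameter is $N=d_t/\delta$, where $d_t$ is the degree of $t$.

Such estimators draw on two kinds of information. A \emph{walk} returns the endpoint of a random walk from $s$ or $t$. Endpoints are what Monte Carlo and colliding-walk estimators use, and they can be generated in advance and stored~\cite{fogaras}. A \emph{probe} reads one entry of an adjacency list. Local push needs probes, and hence access to the graph itself.

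The \texttt{Undirected-BiPPR} algorithm of Lofgren, Banerjee and Goel~\cite{lbg} combines the two. For a parameter $r_{\max}$, it obtains constant relative error from $Q=O(1/r_{\max})$ probes and $T=O(Nr_{\max})$ walks. It therefore offers a whole curve $TQ=O(N)$, whose balanced point gives running time $O(\sqrt N)$. The lower bound asked for in~\cite{lbg} is now known at the balanced point~\cite{bj,cwy}. However, a bound on the total number of queries says nothing once $T$ exceeds $\sqrt N$.

There is good reason to doubt the rest of the curve. As noted in~\cite{lbg}, collisions between walks from $s$ and $t$ also give a square-root saving in regular graphs, and they need no probes. Can extra walks take over the work of the push step? We show that they can, at a price in accuracy that we compute.

\subsection{Our Contribution}

An estimator has \emph{ratio} $\rho\ge1$ if, with probability at least $2/3$, its output satisfies
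\[
\pi_s[t]-\delta\ \le\ \widehat\pi\ \le\ \rho\,\pi_s[t]+\delta .
\]
After rescaling, \texttt{Undirected-BiPPR} has ratio $1+\epsilon$ for any fixed $\epsilon>0$. All our results concern estimators that use only walks, probes and degrees; Section~\ref{sec:prelim} gives the model. Our main lower bound is the following.

\begin{result}[See Theorem~\ref{thm:lower} in Section~\ref{sec:lower}]
Fix an integer $K\ge1$, and let $1\le Q\le T$. Any fixed ratio below $K+1$ on multigraphs, or below $1+K/2$ on simple graphs, requires $TQ^K=\Omega(N)$ in the worst case.
\end{result}

The case $K=1$ shows that every tuning of \texttt{Undirected-BiPPR} with $Q\le T$ is optimal up to a constant factor, even on simple graphs. For larger $K$, a new estimator matches the multigraph bound.

\begin{result}[See Theorem~\ref{thm:upper} in Section~\ref{sec:upper}, and Corollary~\ref{cor:stairs}]
For fixed $K$ and $\epsilon$, if $\sqrt N\le T\le N$ and $TQ^K\ge N$, then ratio $K+\epsilon$ is achievable with $\Ot(T)$ walks and $\Ot(Q)$ probes.\footnote{$\Ot$ hides factors polylogarithmic in $N$.} Hence, for $a>0$ and $1/2<b<1$ with $(1-b)/a$ not an integer, the optimal ratio with $N^a$ probes and $N^b$ walks is $\lceil(1-b)/a\rceil$ on multigraphs, and within a factor of two of this on simple graphs.
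\end{result}

For example, with $N^{0.6}$ walks the optimal ratio on multigraphs is $1$ given $N^{0.41}$ probes. It is $2$ for anything from $N^{0.21}$ to $N^{0.39}$ probes, and it is $3$ given $N^{0.19}$ probes. We also settle the case in which there are no probes.

\begin{result}[See Theorem~\ref{thm:noprobe} and Corollary~\ref{cor:noprobe} in Section~\ref{sec:lower}]
Without probes, ratio $O(\log N)$ is achievable with $\Ot(\sqrt N)$ walks, while ratio $\rho$ requires $N/2^{O(\rho)}$ walks in the worst case, even on simple graphs.
\end{result}

So endpoints alone give a square-root saving on every undirected graph at a logarithmic ratio, but any constant ratio needs $\Omega(N)$ of them in the worst case. Section~\ref{sec:diff} treats other graph diffusions.

\subsection{Existing Approaches and Lower Bounds}

\noindent\textbf{Endpoint Methods}: Monte Carlo counts the walks from $s$ that end at $t$, and needs $\Theta(1/\delta)$ of them~\cite{fogaras,alno}. Colliding walks~\cite{gr,kps} estimate an inner product of two endpoint distributions, with a variance that is small when these distributions are well spread. Our upper bounds assume neither regularity nor spread.

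\noindent\textbf{Bidirectional Techniques}: Local push for undirected graphs is due to Andersen, Chung and Lang~\cite{acl}. Combining local updates with walks gave average-case bounds on directed graphs~\cite{fastppr,bippr,mstp}, and then the worst-case bound of~\cite{lbg} on undirected graphs. We use reversibility in the same way as~\cite{lbg}. Our estimator also borrows the separate treatment of heavy elements from distribution testing~\cite{batu}, and the device of counting an object only at its first occurrence from Karp, Luby and Madras~\cite{klm}.

\noindent\textbf{Lower Bounds}: Following an $\Omega(1/\sqrt\delta)$ bound in~\cite{fastppr}, Bertram and Jensen~\cite{bj} characterized the undirected problem in terms of the graph size and $\delta$. The closest result to ours is by Cui, Wei and Yang~\cite{cwy}. For small constant relative error on graphs with $m$ edges, they show that the query complexity is
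\[
\Theta\Big(\min\Big\{m,\ \sqrt{\tfrac{d_t}{\alpha\delta}},\ \tfrac{\min\{1,d_t/d_s\}}{\alpha\delta},\ \tfrac{d_t}{\delta}\Big\}\Big).
\]
For directed graphs, see~\cite{directed,instance}. These works charge all queries to a single budget. At $K=1$ and $T=Q$, our theorem recovers the $\Omega(\sqrt N)$ bound for constant $\alpha$ and $d_t$; we do not track these two parameters. Hiding a few edges in shuffled adjacency lists is standard in this literature. Our new ingredient is a rewiring that multiplies $\pi_s[t]$ while leaving the walk distributions from $s$ and $t$, at every length, almost unchanged.

\section{PageRank Estimation with Few Probes}\label{sec:upper}

\subsection{Preliminaries}\label{sec:prelim}

Graphs are undirected and have no isolated nodes. A \emph{multigraph} may have parallel edges. The adjacency list of $v$ has $d_v$ entries, one per edge, in an arbitrary order. An estimator makes two kinds of request, adaptively:
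\begin{itemize}[nosep,leftmargin=*]
\item \textbf{Walk}: it chooses $z\in\{s,t\}$ and any $\ell\ge0$, and receives an independent sample from $p_z^\ell$.
\item \textbf{Probe}: it chooses any node $v$ and index $i$, and receives the $i$th entry of the list of $v$.
\end{itemize}
Degrees are free, and budgets hold on every run. The estimator may simulate a walk from any node, and see all of it, at one probe per step. Our lower bounds hold even if the node set and all degrees are known in advance. From now on, $N\ge2$ is an upper bound on $d_t/\delta$.

We use the following consequence of Bernstein's inequality. For $0<\kappa\le1$ and $\lambda>0$, let $n(M,\nu)=\lceil 3\lambda M/(\kappa^2\nu)\rceil$. If $Z\in[0,M]$, then the mean $\bar Z$ of $n(M,\nu)$ independent copies satisfies
\begin{equation}\label{eq:chernoff}
|\bar Z-\EE Z|\le\kappa\max\{\EE Z,\nu\}\quad\text{with probability at least }1-2e^{-\lambda}.
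\end{equation}

\subsection{Counting Paths by Their First Visit}

Fix a length $\ell$. Put $x_i[v]=p_s^i[v]/d_v$ and $\eta=x_\ell[t]$. A \emph{path} is a sequence of $\ell$ edges through nodes $s=v_0,\dots,v_\ell=t$, which may repeat. It \emph{visits} the pairs $(i,v_i)$, and its \emph{weight} is $\prod_{i=0}^{\ell}1/d_{v_i}$. The weights of all paths sum to $\eta$. Let $V_\ell=t,V_{\ell-1},\dots,V_0$ be a random walk from $t$, indexed backwards.

\begin{lemma}\label{lem:first}
Let $\mathcal C$ be a set of pairs $(i,v)$. For each $i$, let $I$ be the largest index below $i$ with $(I,V_I)\in\mathcal C$, and read $x_I[V_I]$ as $0$ if there is none. Define
\[
A_i=\EE\big[\one_{\mathcal C}(i,V_i)\,x_i[V_i]\big],\qquad
B_i=\EE\big[\one_{\mathcal C}(i,V_i)\,x_I[V_I]\big].
\]
Then $A_i$ is the weight of the paths that visit $\mathcal C$ at time $i$, and $0\le B_i\le A_i\le\eta$. The paths that visit $\mathcal C$ at least once have total weight $\sum_{i=0}^\ell(A_i-B_i)$.
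\end{lemma}
\begin{proof}
Fix a final segment leading from $(i,v)$ to $(\ell,t)$. The paths ending with this segment have total weight $x_i[v]\prod_{k>i}1/d_{v_k}$. The product is the probability that the walk from $t$ traverses the segment in reverse. Summing over segments that start in $\mathcal C$ at time $i$ gives the claim about $A_i$. Summing instead over segments that start at the preceding visit to $\mathcal C$ shows that $B_i$ is the weight of the paths that visit $\mathcal C$ at time $i$ and also earlier. So $A_i-B_i$ is the weight of the paths whose first visit is at time $i$. \qed
\end{proof}

\subsection{The \texttt{Banded-BiPPR} Algorithm}

The algorithm has two components.
\begin{itemize}[nosep,leftmargin=*]
\item \textbf{Forward work}: Walks from $s$ estimate $x_i[v]$ wherever $p_s^i[v]\ge1/T$. We sort these pairs into $K$ \emph{bands} according to $x_i[v]$. Each band spans a factor of about $Q$, and together they cover the range from about $1/N$ to about $1/T$.
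\item \textbf{Reverse work}: For each band, we estimate the weight of the paths that visit it, using Lemma~\ref{lem:first}. The terms $A_i$ need only endpoints. For the terms $B_i$, we continue by probes those walks from $t$ that land in the band. Since the band is narrow, $\Ot(Q)$ continuations suffice.
\end{itemize}
Almost all of the weight is then counted at least once, and no path is counted more than $K$ times. Algorithm~\ref{alg} handles one length. Its parameters are
\[
R=16(\ell+1)Q,\qquad \tau_j=\frac{2}{TR^{j}},\qquad \epsilon'=\frac{\epsilon}{4K},\qquad \kappa=\frac{\epsilon'}{6K(\ell+1)} .
\]

\begin{algorithm}[!ht]
\caption{\texttt{Banded-BiPPR}$(s,t,\ell)$}\label{alg}
\begin{algorithmic}[1]
\STATE For $i=0,\dots,\ell$, let $\widehat p_i$ be the empirical distribution of $n(1,\frac1{8T})$ walks of length $i$ from $s$. Put $\widehat x_i[v]=\widehat p_i[v]/d_v$. Call $(i,v)$ \emph{visible} if $\widehat p_i[v]\ge\frac1{2T}$.
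\STATE If $(\ell,t)$ is visible, return $\widehat p_\ell[t]/(1-\kappa)$.
\FOR{$j=1,\dots,K$ and $i=0,\dots,\ell$}
\STATE Let $\mathcal C_j$ be the set of visible pairs $(i',v)$ with $\tau_j<\widehat x_{i'}[v]\le\tau_{j-1}$.
\STATE Draw $n(\tau_0,1/N)$ walks of length $\ell-i$ from $t$. Let $\widehat A_{ij}$ be the mean of $\one_{\mathcal C_j}(i,V_i)\,\widehat x_i[V_i]$ over their endpoints $V_i$.
\STATE Draw $n(\tau_{j-1},\widehat A_{ij}+1/N)$ fresh such walks. Continue each one with $(i,V_i)\in\mathcal C_j$ for $i$ more steps, using probes. Let $\widehat B_{ij}$ be the mean of $\one_{\mathcal C_j}(i,V_i)\,\widehat x_I[V_I]$ over all the fresh walks.
\ENDFOR
\RETURN $\frac{d_t}{1-\epsilon'}\sum_{i,j}(\widehat A_{ij}-\widehat B_{ij})$
\end{algorithmic}
\end{algorithm}

\subsection{Analyzing the Performance of \texttt{Banded-BiPPR}}

\begin{theorem}\label{thm:upper}
Fix $\alpha$, an integer $K\ge1$ and $\epsilon\in(0,1)$, and consider multigraph instances with $d_t/\delta\le N$.
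\begin{enumerate}[nosep,label=(\alph*)]
\item If $\sqrt N\le T\le N$, $Q\ge1$ and $TQ^K\ge N$, there is an estimator with ratio $K+\epsilon$ that uses $\Ot(T)$ walks and $\Ot(Q)$ probes.
\item There is an estimator with ratio $O(\log N)$ that uses $\Ot(\sqrt N)$ walks and no probes.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\ell_{\max}=O(\log N)$ so that $\sum_{\ell>\ell_{\max}}\alpha_\ell\le1/(3N)\le\delta/3$. Run Algorithm~\ref{alg} for each $\ell\le\ell_{\max}$, and combine the outputs $P_\ell$ with weights $\alpha_\ell$. For the accuracy in (a), it suffices to prove
\begin{equation}\label{eq:goal}
p_s^\ell[t]-2\delta/3\ \le\ P_\ell\ \le\ (K+\epsilon)\,p_s^\ell[t]+\delta/3 .
\end{equation}
We apply concentration bounds $\Ot(T)$ times in all. With a suitable $\lambda=O(\log N)$ they all hold with probability at least $2/3$, and we assume that they do.

\smallskip\noindent\textbf{Visible Pairs}: Fix $i$. Split the nodes with $p_s^i[v]<\frac1{8T}$ into at most $8T+1$ groups, each of mass at most $\frac1{4T}$. Apply~\eqref{eq:chernoff} to each group, and to each of the at most $8T$ other nodes. No group reaches frequency $\frac1{2T}$. Hence every visible pair has $|\widehat x_i[v]-x_i[v]|\le\kappa x_i[v]$, and every pair with $p_s^i[v]\ge1/T$ is visible. If line 2 returns, \eqref{eq:goal} follows. Otherwise $x_\ell[t]\le1/T$.

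\smallskip\noindent\textbf{Coverage}: On any path, take the first $i$ with $x_i[v_i]\le1/T$. Either $i=0$, or $p_s^i[v_i]\ge x_{i-1}[v_{i-1}]>1/T$. In both cases $(i,v_i)$ is visible, and $\widehat x_i[v_i]\le\tau_0$. So either this pair lies in a band, or $x_i[v_i]\le2\tau_K$.

By the formula for $A_i$ in Lemma~\ref{lem:first}, the paths that visit a pair with $x_i[v]\le2\tau_K$ have total weight at most $2(\ell+1)\tau_K\le1/(4N)$. Write $A_{ij},B_{ij}$ for the quantities of that lemma with $\mathcal C=\mathcal C_j$. We conclude that
\begin{equation}\label{eq:cover}
\eta-\frac1{4N}\ \le\ \sum_{i,j}(A_{ij}-B_{ij})\ \le\ K\eta .
\end{equation}

\smallskip\noindent\textbf{Accuracy Analysis}: Fix $i,j$, drop these subscripts, and put $\bar\eta=\eta+1/N$. Let $A^*,B^*$ be $A,B$ with $\widehat x$ in place of $x$. Then $|A^*-A|\le\kappa\eta$ and $|B^*-B|\le\kappa\eta$. By~\eqref{eq:chernoff}, $|\widehat A-A^*|\le\kappa\max\{A^*,1/N\}$. This gives $|\widehat A-A|\le3\kappa\bar\eta$ and
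\begin{equation}\label{eq:scale}
A^*/2\ \le\ \widehat A+1/N\ \le\ 2\bar\eta .
\end{equation}
The samples in line 6 lie in $[0,\tau_{j-1}]$, so \eqref{eq:chernoff} and \eqref{eq:scale} give $|\widehat B-B|\le3\kappa\bar\eta$. The total error over all $i,j$ is at most $6\kappa K(\ell+1)\bar\eta=\epsilon'\bar\eta$. Together with~\eqref{eq:cover} and $d_t/N\le\delta$, this yields
\[
p_s^\ell[t]-\frac{1/4+\epsilon'}{1-\epsilon'}\,\delta\ \le\ P_\ell\ \le\ \frac{K+\epsilon'}{1-\epsilon'}\,p_s^\ell[t]+\frac{\epsilon'}{1-\epsilon'}\,\delta .
\]
Since $\epsilon'=\epsilon/(4K)\le1/4$, this implies~\eqref{eq:goal}.

\smallskip\noindent\textbf{Cost Analysis}: Line 1 uses $\Ot(T)$ walks. Lines 5 and 6 use $\Ot(N/T)$ walks, and $N/T\le T$. A walk in line 6 lands in the band with probability at most $\min\{1,A^*/\tau_j\}$. By~\eqref{eq:scale}, the expected number of continuations is therefore at most $1+6\lambda R/\kappa^2=\Ot(Q)$. We abort if it exceeds twice this bound, which by Chernoff's inequality has probability at most $e^{-\lambda}$. Each continuation costs at most $\ell$ probes. This proves (a).

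For (b), take $K=1$, $\epsilon=1/2$ and $T=Q=\sqrt N$, but skip line 6 and set $\widehat B_{i1}=0$. No probes are made. In place of~\eqref{eq:cover} we have $\eta-1/(4N)\le\sum_iA_{i1}\le(\ell+1)\eta$. So~\eqref{eq:goal} holds with $2(\ell+2)$ in place of $K+\epsilon$. \qed
\end{proof}

\section{Lower Bound}\label{sec:lower}

The estimator above counts a path once for each band that it visits. We now show that this overcounting cannot be avoided.

\begin{theorem}\label{thm:lower}
Fix $\alpha$, an integer $K\ge1$ and $1\le\rho<K+1$. There is a constant $C$ with the following property. For all integers $T\ge Q\ge1$, no estimator with $T$ walks and $Q$ probes has ratio $\rho$ on all multigraph instances with
\[
d_s=d_t\le C\qquad\text{and}\qquad d_t/\delta\le C\,TQ^K .
\]
If $\rho<1+K/2$, the same holds for simple graphs.
\end{theorem}

The idea is to place $K+1$ high-degree \emph{hubs} between $s$ and $t$. In one graph they are joined in series, and form a single route from $s$ to $t$. In the other, each hub is fed separately from both sides, so they form $K+1$ parallel routes. The feeding is done by two low-degree replicas of the series chain. These deliver to each hub, at every time step, the probability that its neighbors in the chain would have delivered.

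\subsection{Indistinguishable Graphs and Dead Edges}

\begin{lemma}\label{lem:couple}
Let $G_0,G_1$ have the same nodes and degrees, and let $\pi^0,\pi^1$ be their values of $\pi_s[t]$. Suppose that:
\begin{enumerate}[nosep,label=(\roman*)]
\item for all $\ell$ and $z\in\{s,t\}$, the two versions of $p_z^\ell$ have total variation distance at most $1/(10T)$;
\item if $Q\ge1$, each node $v$ whose multiset of neighbors differs has $d_v\ge2Q$, and its two lists can be aligned to differ in at most $d_v/(10Q)$ entries;
\item $\pi^1>\rho\pi^0+2\delta$.
\end{enumerate}
Then no estimator with $T$ walks and $Q$ probes has ratio $\rho$ on both graphs for all orders of their lists.
\end{lemma}
\begin{proof}
Independently at each node, align the two lists and apply the same uniformly random permutation to both. Run the estimator on both graphs with the same coins, and couple the answers to each walk optimally.

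While the runs agree, a walk separates them with probability at most $1/(10T)$. The differing entries at $v$ are uniformly placed among its unprobed positions. So a probe separates the runs with probability at most $\frac{d_v/(10Q)}{d_v-Q}\le\frac1{5Q}$. The outputs thus differ with probability at most $3/10$. But both are correct with probability at least $1/3$, and by (iii) no output is correct for both graphs. \qed
\end{proof}

We would like some edges to destroy the walk, which an undirected edge cannot do. A variant of graph lifts (cf.~\cite{bl}) has nearly the same effect. Let $H$ be a base graph with distinct nodes $s,t$. Let $F$ be a set of \emph{live} edges containing all edges at $s$ and $t$, and call the other edges \emph{dead}. For an integer $q$, the graph $G(H,F)$ has nodes $(v,c,g)$, with $v\in H$ and $c,g\in[q]$.
\begin{itemize}[nosep,leftmargin=*]
\item A live edge $uv$ joins $(u,c,g)$ to $(v,c,g')$ for all $c,g,g'$.
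\item A dead edge $uv$ joins $(u,c,g)$ to $(v,c',g)$ for all $c,c',g$.
\end{itemize}
The source and target are $(s,1,1)$ and $(t,1,1)$. Every degree is multiplied by $q$, and $G(H,F)$ is simple if $H$ is.

Let $p_H^\ell$ be the $\ell$-step distribution from $s$ in $H$. Let $p_F^\ell[v]$ be the probability that this walk ends at $v$ and uses only live edges.

\begin{lemma}\label{lem:lift}
For $\ell\ge1$, the $\ell$-step walk from the source of $G(H,F)$ ends at $(v,c,g)$ with probability
\[
\frac1q\Big(\one[c=1]\;p_F^\ell[v]+\frac{p_H^\ell[v]-p_F^\ell[v]}{q}\Big).
\]
\end{lemma}
\begin{proof}
The first coordinate performs a random walk on $H$. A live step resamples $g$, and a dead step resamples $c$. The first step is live. So, given the walk on $H$, the coordinate $g$ is uniform. Independently, $c$ equals $1$ if all steps were live, and is uniform otherwise. \qed
\end{proof}

\subsection{The Ladder Graphs}

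We define a base graph $H$ with two live sets $F_0,F_1$, and take $G_\sigma=G(H,F_\sigma)$ for $\sigma\in\{0,1\}$. The parameters are integers $\Lambda\ge1$ and $D\ge D_*\ge12$.

There are \emph{positions} $0,\dots,J$, and position $k$ has a degree parameter $D_k$. It contains a hub $h_k$ and two \emph{rail} nodes $u_k,u'_k$. The source $s$ is adjacent to $u_0$ and $h_0$, and the target $t$ is adjacent to $u'_J$ and $h_J$. These four edges are always live, as are the two paths $u_0\cdots u_J$ and $u'_0\cdots u'_J$. For $k'=k\pm1$, the \emph{taps} of $h_k$ toward $k'$ are the two edges $h_ku_{k'}$ and $h_ku'_{k'}$. There are two versions of the remaining edges.

\smallskip\noindent\textbf{Multigraph Ladder}: Let $J=K$, and $D_k=D$ for all $k$. For $0\le k<K$, add the following edges.
\begin{itemize}[nosep,leftmargin=*]
\item Live in $F_0$ only: $\Lambda$ parallel edges $h_kh_{k+1}$.
\item Live in $F_1$ only: the taps of $h_k$ toward $k+1$, and of $h_{k+1}$ toward $k$.
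\end{itemize}

\smallskip\noindent\textbf{Simple Ladder}: Let $J=K+2$ and $D_0=D_J=D_*$. Each position $1\le k\le J-1$ has $D_k=D$, and also contains a \emph{layer} $L_k$ of $\Lambda$ numbered nodes. Add the following edges, where $k$ ranges over $1,\dots,K$.
\begin{itemize}[nosep,leftmargin=*]
\item Always live: all edges from $h_0$ to $L_1$ and from $h_J$ to $L_{J-1}$; the taps of $h_1$ toward $0$; the taps of $h_{J-1}$ toward $J$.
\item Live in $F_0$ only: all edges from $h_k$ to $L_{k+1}$ and from $h_{k+1}$ to $L_k$.
\item Live in $F_1$ only: the matching of equally numbered nodes of $L_k$ and $L_{k+1}$; the taps of $h_k$ toward $k+1$; the taps of $h_{k+1}$ toward $k$.
\end{itemize}

\smallskip In both versions, we finally attach pendant leaves by dead edges, until $h_k$ has degree $\Lambda D_k$ and each rail or layer node at position $k$ has degree $D_k$. The leaves belong to no position. Call the hubs and layer nodes the \emph{core}. Three properties can be read off the construction.
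\begin{enumerate}[nosep,label=(P\arabic*),leftmargin=*]
\item A hub has at most $2\Lambda+4$ non-pendant edges, and any other node has at most $4$. So at a node in position $k$, they form at most a fraction $6/D_k\le1/2$ of the edges.
\item Let $k,k'$ be adjacent positions, and take either live set. A layer node at $k$ has exactly one live edge to position $k'$, and it leads to the core. The live edges from $h_k$ to position $k'$ are either exactly $\Lambda$ edges to the core, or exactly its two taps.
\item The reflection $k\mapsto J-k$ that exchanges the two rails, and $s$ with $t$, preserves $H$, $F_0$ and $F_1$.
\end{enumerate}

\subsection{Analyzing the Ladder Graphs}

\noindent\textbf{The Endpoints Agree}: Consider a walk from $s$ in $H$. A \emph{leak} is a step out of a hub along a live tap, or the step from $h_J$ to $t$. Let $w^i[v]$ be the probability that the walk is at $v$ after $i$ steps, none of them dead or a leak.

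\begin{lemma}\label{lem:profile}
Define numbers $X_k^i$ by $X_{-1}^0=1/2$, $X_k^0=0$ for $k\ge0$, $X_{J+1}^i=0$, and
\[
X_{-1}^{i+1}=\frac{(1+1/\Lambda)X_0^i}{2},\qquad
X_k^{i+1}=\frac{X_{k-1}^i+X_{k+1}^i}{D_k}\quad(0\le k\le J).
\]
For both live sets, $w^i[v]/d_v$ equals $X_{-1}^i$ at $s$, equals $X_k^i$ at $u_k$, equals $X_k^i/\Lambda$ on the core at position $k$, and is zero elsewhere.

Moreover, for every $\ell$, the $\ell$-step distributions from the source in $G_0$ and $G_1$ have total variation distance at most $20/(\Lambda D)$. The same holds from the target.
\end{lemma}
\begin{proof}
We use induction on $i$. A node $v$ sends $w^i[v]/d_v$ along each permitted edge. By (P2), what $h_k$ receives from an adjacent position $k'$ is either $\Lambda\cdot X_{k'}^i/\Lambda$ from the core, or $X_{k'}^i+0$ through its taps. These amounts are equal. The hub $h_0$ also receives $X_{-1}^i$ from $s$. A layer node receives $X_{k'}^i/\Lambda$ from each adjacent position $k'$.

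Since leaks are excluded, $u_k$ receives mass only from its rail neighbors and, if $k=0$, from $s$. The other rail and $t$ receive nothing. Finally, $s$ receives $X_0^i+X_0^i/\Lambda$. Dividing by the degrees gives the first claim.

Next we bound the probability that a leak occurs before the first dead step. By (P1), the expected number of visits to positions $0,\dots,J$ before that step is at most $2$. At a hub with $D_k=D$, a leak has probability at most $4/(\Lambda D)$. The only other node that can leak is $h_J$ in the simple ladder. Before the first leak it is entered only from $L_{J-1}$, so it is visited at most $2/D$ times in expectation. Each visit leaks with probability at most $1/\Lambda$. The total probability is thus at most $10/(\Lambda D)$.

It follows that $\|p_{F_\sigma}^\ell-w^\ell\|_1\le10/(\Lambda D)$ for both $\sigma$, with the same vector $w^\ell$. By Lemma~\ref{lem:lift}, the total variation distance between the lifted distributions is at most $\|p_{F_0}^\ell-p_{F_1}^\ell\|_1\le20/(\Lambda D)$. The claim for the target follows from (P3). \qed
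\end{proof}

\noindent\textbf{The Scores Differ}: The distance from $s$ to $t$ in $H$ is $\ell_0=J+2$. Put
\[
\mu=\frac1{2\Lambda\prod_{k=0}^JD_k},\qquad
(c_0,c_1)=\begin{cases}(1,K+1)&\text{for the multigraph ladder,}\\(2,K+2)&\text{for the simple ladder.}\end{cases}
\]

\begin{lemma}\label{lem:value}
We have $p_{F_0}^{\ell_0}[t]=c_0\mu$ and $p_{F_1}^{\ell_0}[t]\ge c_1\mu$. Also,
\[
p_H^\ell[t]\le2(6\ell)^{J+2}\mu\ \text{ for all }\ell,\qquad
p_{F_0}^\ell[t]\le2(6\ell)^{J+3}\mu/D_*\ \text{ for }\ell>\ell_0 .
\]
\end{lemma}
\begin{proof}
A walk that reaches $t$ in $\ell_0$ steps advances at every step. Group such walks into \emph{routes}, treating each layer as a single node. Call a step from a hub to $\{u'_0,\dots,u'_J,t\}$ a \emph{crossing}. In each route listed below, the first step has probability $1/2$. The step out of position $k$ has probability $1/D_k$, except for a single crossing, which costs an extra factor $1/\Lambda$. So each of these routes has probability $\mu$.

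Under $F_0$, the only live route in the multigraph ladder passes through all the hubs. The simple ladder has exactly two live routes. They begin $s,h_0,L_1$ and $s,u_0,h_1$, and alternate between hubs and layers. One ends $L_{J-1},h_J,t$, and the other ends $h_{J-1},u'_J,t$.

Under $F_1$, each of the $K+1$ hubs $h_k$ (with $1\le k\le J-1$ in the simple ladder) gives the live route $s,u_0,\dots,u_{k-1},h_k,u'_{k+1},\dots,u'_J,t$. The simple ladder also has the route $s,h_0,L_1,\dots,L_{J-1},h_J,t$. This proves the first two claims.

Every walk from $s$ to $t$ in $H$ advances out of each of the $J+1$ positions, and contains a crossing. Fix a time for each of these events, where the crossing may coincide with an advance. There are at most $\ell^{J+2}$ choices. Whatever the past, a given step advances out of position $k$ with probability at most $6/D_k$. It is a crossing with probability at most $1/\Lambda$, and it is both with probability at most $6/(\Lambda D_k)$. Multiplying these bounds gives the estimate for $p_H^\ell[t]$.

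A live walk that ends at $t$ after $\ell>\ell_0$ steps takes a further non-pendant step out of some position. Fix its time as well. Such a step has probability at most $6/D_*$, or $6/(\Lambda D_*)$ if it is also the crossing. This gives the last claim. \qed
\end{proof}

Put $\varphi_\sigma=\sum_\ell\alpha_\ell\,p_{F_\sigma}^\ell[t]$ and $\varphi_H=\sum_\ell\alpha_\ell\,p_H^\ell[t]$. By Lemma~\ref{lem:lift}, the PPR value $\pi^\sigma$ in $G_\sigma$ satisfies
\begin{equation}\label{eq:liftvalue}
\varphi_\sigma\ \le\ q\,\pi^\sigma\ \le\ \varphi_\sigma+\varphi_H/q .
\end{equation}

\begin{proof}[of Theorem~\ref{thm:lower}]
Use the multigraph ladder for the first statement and the simple ladder for the second. In both cases $\gamma=\alpha_{\ell_0}(c_1-\rho c_0)$ is a positive constant. Let $C_1=2\sum_\ell\alpha_\ell(6\ell)^{J+3}$, and choose
\[
q=D_*=\max\{12,\lceil4\rho C_1/\gamma\rceil\},\qquad D=\max\{D_*,60Q\},\qquad \Lambda=\lceil200T/D\rceil .
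\]
Set $\delta=\gamma\mu/(5q)$. We check the conditions of Lemma~\ref{lem:couple}.

Condition (i) follows from Lemma~\ref{lem:profile}, since $\Lambda D\ge200T$. An edge that lies in just one of $F_0,F_1$ has both ends at positions with $D_k=D$. By (P1), each affected node of the lift has degree at least $D\ge2Q$, and at most a fraction $6/D\le1/(10Q)$ of its list changes. This is (ii). For (iii), Lemma~\ref{lem:value} and~\eqref{eq:liftvalue} give
\[
q(\pi^1-\rho\pi^0)\ \ge\ \alpha_{\ell_0}c_1\mu-\rho\Big(\alpha_{\ell_0}c_0+\frac{C_1}{D_*}+\frac{C_1}{q}\Big)\mu\ \ge\ \frac{\gamma\mu}2\ >\ 2q\delta .
\]

Finally, $d_s=d_t=2q$ is a constant, and $d_t/\delta=O(1/\mu)=O(\Lambda D^{K+1})$. Since $D=O(Q)$ and $\Lambda D\le200T+D=O(T)$, this is $O(TQ^K)$. \qed
\end{proof}

Let $\rho^*(a,b)$ be the infimum of the constants $\rho\ge1$ such that, for all large $N$, some estimator with at most $N^a$ probes and $N^b$ walks has ratio $\rho$ on all instances with $d_t/\delta\le N$.

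\begin{corollary}\label{cor:stairs}
Fix $\alpha$, $a>0$ and $1/2<b<1$, with $(1-b)/a$ not an integer. Let $K=\lceil(1-b)/a\rceil$. Then $\rho^*(a,b)=K$ on multigraphs, and $(K+1)/2\le\rho^*(a,b)\le K$ on simple graphs.
\end{corollary}
\begin{proof}
Since $b+aK>1$, Theorem~\ref{thm:upper}(a) applies with slightly smaller exponents, which absorb its logarithmic factors. For $K=1$ there is nothing more to prove. For $K\ge2$ we have $a<b$ and $b+a(K-1)<1$, so Theorem~\ref{thm:lower} applies with $K-1$ in place of $K$. \qed
\end{proof}

\subsection{Estimation Without Probes}

Without probes, the degrees $D_k$ need not be large, and the ladder can have logarithmic length. Lemma~\ref{lem:value} is too crude for this, so we sum over all walk lengths exactly.

\begin{theorem}\label{thm:noprobe}
For fixed $\alpha$ there is a constant $C$ with the following property. For all $\rho\ge1$ and all integers $T\ge1$, no estimator with $T$ walks and no probes has ratio $\rho$ on all instances that are simple graphs with at most $C^\rho T$ edges and have $d_t/\delta\le C^\rho T$.
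\end{theorem}
\begin{proof}
Take the simple ladder with $D=D_*=12$ and $J=\lceil5\rho\rceil+3$. Put $\theta=1-\alpha$, and set
\[
\omega_0=\tfrac14(\theta/12)^{J+1},\qquad q=\lceil1/(\alpha^2\theta\omega_0)\rceil,\qquad\Lambda=20qT .
\]
By Lemma~\ref{lem:profile}, condition (i) of Lemma~\ref{lem:couple} holds. It remains to separate the scores.

Let $X_k=\sum_i\theta^iX_k^i$ and $Y_k=X_{J-k}$. Both sequences satisfy $Z_{k-1}+Z_{k+1}=(12/\theta)Z_k$ for $0\le k\le J$. Therefore
\[
\omega=X_kY_{k+1}-X_{k+1}Y_k
\]
is the same for all $-1\le k\le J$. Since $X_{J+1}=0$, $X_{-1}\ge1/2$ and $X_k\ge\theta X_{k-1}/12$ for $0\le k\le J$, we have $\omega=X_JY_{J+1}\ge\omega_0$. Downward induction from $X_{J+1}=0$ gives $X_{k+1}\le X_k/11$, and hence $Y_k\le Y_{k+1}/11$. It follows that
\begin{equation}\label{eq:wronskian}
\omega\le X_kY_{k+1}\le\tfrac{121}{120}\,\omega,\qquad X_{k+1}Y_k\le\tfrac1{120}\,\omega .
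\end{equation}

Fix $\sigma$. Let $\mathcal M=\mathrm{diag}(d_v)-\theta\mathcal A$, where the degrees are those of $H$ and $\mathcal A$ is the adjacency matrix of $F_\sigma$. The matrix $\mathcal M$ is symmetric. Expanding its inverse as a sum over live walks shows that the entries of $\mathcal M^{-1}$ lie in $[0,1/\alpha]$, and that $\varphi_\sigma=2\alpha\,\mathcal M^{-1}[s,t]$.

Let $\xi[v]=\sum_i\theta^iw^i[v]/d_v$. Let $\beta[v]$ be the sum of $\xi[h]$ over all hubs $h$ for which the step from $h$ to $v$ is a leak. Then $\mathcal M\xi=e_s-\theta\beta$, where $e_s$ is the indicator vector of $s$. The leak bound in the proof of Lemma~\ref{lem:profile} gives $\|\beta\|_1\le1/\Lambda$. The reflected vectors $\xi',\beta'$ satisfy $\mathcal M\xi'=e_t-\theta\beta'$. Since $\xi[t]=0$,
\[
\mathcal M^{-1}[s,t]=\theta\,\beta^{\top}\mathcal M^{-1}e_t=\theta\,\beta^{\top}\xi'+\theta^2\,\beta^{\top}\mathcal M^{-1}\beta' .
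\]
The last term lies in $[0,1/(\alpha\Lambda^2)]$. By Lemma~\ref{lem:profile},
\[
\Lambda\,\beta^{\top}\xi'=X_JY_{J+1}+\sum_{(k,k')}X_kY_{k'},
\]
where the sum runs over the pairs for which the taps of $h_k$ toward $k'$ are live. Under $F_0$ these pairs are $(1,0)$ and $(J-1,J)$, so the right side is at most $3\omega$ by~\eqref{eq:wronskian}. Under $F_1$ they include $(k,k+1)$ for $1\le k\le J-1$, so it is at least $J\omega$.

Set $\delta=2\alpha\theta\omega/(q\Lambda)$. Then $\varphi_1\ge Jq\delta$ and $\varphi_0\le3q\delta+2/\Lambda^2\le4q\delta$. Every walk from $s$ to $t$ contains a crossing, so $p_H^\ell[t]\le\ell/\Lambda$. Hence $\varphi_H/q\le1/(\alpha\Lambda q)\le q\delta$. By~\eqref{eq:liftvalue}, $\pi^0\le5\delta$ and $\pi^1\ge J\delta\ge\rho\pi^0+3\delta$, which is condition (iii).

Finally, $d_t/\delta\le q^3\Lambda=20q^4T$, and the graphs have $O(q^3J\Lambda)$ edges. As $q=2^{O(\rho)}$, both quantities are at most $C^\rho T$. \qed
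\end{proof}

\begin{corollary}\label{cor:noprobe}
Fix $\alpha$, and allow no probes. For fixed $1/2<b<1$, the optimal ratio with $N^b$ walks is $\Theta(\log N)$, both on simple graphs and on multigraphs. At the significance threshold $\delta=d_t/m$ of~\cite{lbg}, every constant ratio requires $\Omega(m)$ walks in the worst case over simple graphs with $m$ edges.
\end{corollary}
\begin{proof}
For the first claim, combine Theorem~\ref{thm:upper}(b) with Theorem~\ref{thm:noprobe} for $\rho=(1-b)\log_CN$. For the second, take $T=\lfloor m/C^\rho\rfloor$, and add the same separate component to both graphs so that they have exactly $m$ edges. The threshold $d_t/m$ is then at most the one used in the proof of Theorem~\ref{thm:noprobe}. \qed
\end{proof}

\section{Extension to Graph Diffusions}\label{sec:diff}

A graph diffusion replaces the weights $\alpha_\ell$ in~\eqref{eq:ppr} by another distribution on lengths. The heat kernel, for example, uses a Poisson distribution. Theorem~\ref{thm:upper} used only that the weights have an exponentially decaying tail. Theorem~\ref{thm:lower} used only that $\alpha_{\ell_0}>0$ and that the constant $C_1$ is finite. The same proofs therefore give the following.

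\begin{corollary}
Theorems~\ref{thm:upper} and~\ref{thm:lower} and Corollary~\ref{cor:stairs} hold for every fixed diffusion whose weights are positive and have an exponentially decaying tail. In particular, they hold for the heat kernel at any fixed time.
\end{corollary}

The proofs also apply to a single fixed length $\ell\ge5$, which is the usual setting for colliding walks. Without probes, $\Ot(\sqrt N)$ walks estimate $p_s^\ell[t]$ with ratio $2(\ell+2)$. The simple ladder with $K=\ell-4$ and $Q=1$ shows that any fixed ratio below $\ell/2-1$ requires $\Omega(N)$ walks.

\section{Conclusion}

When walks reveal only their endpoints, no estimator with small constant relative error improves on the curve $TQ=\Theta(N)$ of \texttt{Undirected-BiPPR} in the range $Q\le T$. Below the curve, and with polynomially more than $\sqrt N$ walks, the optimal ratio on multigraphs rises in integer steps. Two questions remain open. The first is the exact height of the steps on simple graphs, which Corollary~\ref{cor:stairs} places between $(K+1)/2$ and $K$. The second is whether the lower bound survives if a probe may also test whether two given nodes are adjacent, which our model does not allow.

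\begin{thebibliography}{99}
\bibitem{acl} R.~Andersen, F.~Chung, and K.~Lang. Local graph partitioning using PageRank vectors. In \emph{FOCS}, 2006.
\bibitem{alno} K.~Avrachenkov, N.~Litvak, D.~Nemirovsky, and N.~Osipova. Monte Carlo methods in PageRank computation: When one iteration is sufficient. \emph{SIAM J. Numer. Anal.}, 2007.
\bibitem{mstp} S.~Banerjee and P.~Lofgren. Fast bidirectional probability estimation in Markov models. In \emph{NIPS}, 2015.
\bibitem{batu} T.~Batu, L.~Fortnow, R.~Rubinfeld, W.~D. Smith, and P.~White. Testing closeness of discrete distributions. \emph{J. ACM}, 2013.
\bibitem{bj} C.~Bertram and M.~V. Jensen. Personalized PageRank estimation in undirected graphs. arXiv:2602.10843, 2026.
\bibitem{directed} C.~Bertram, M.~V. Jensen, M.~Thorup, H.~Wang, and S.~Yan. Estimating random-walk probabilities in directed graphs. arXiv:2504.16481, 2025.
\bibitem{instance} C.~Bertram, M.~V. Jensen, M.~Thorup, H.~Wang, and S.~Yan. Instance-optimality of single-pair Personalized PageRank. arXiv:2611.12198, 2026.
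\bibitem{bl} Y.~Bilu and N.~Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica}, 2006.
\bibitem{cwy} G.~Cui, Z.~Wei, and M.~Yang. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.
\bibitem{fogaras} D.~Fogaras, B.~R\'acz, K.~Csalog\'any, and T.~Sarl\'os. Towards scaling fully personalized PageRank: Algorithms, lower bounds, and experiments. \emph{Internet Mathematics}, 2005.
\bibitem{gr} O.~Goldreich and D.~Ron. On testing expansion in bounded-degree graphs. In \emph{Studies in Complexity and Cryptography}. Springer, 2011.
\bibitem{kps} S.~Kale, Y.~Peres, and C.~Seshadhri. Noise tolerance of expanders and sublinear expander reconstruction. In \emph{FOCS}, 2008.
\bibitem{klm} R.~M. Karp, M.~Luby, and N.~Madras. Monte-Carlo approximation algorithms for enumeration problems. \emph{J. Algorithms}, 1989.
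\bibitem{lbg} P.~Lofgren, S.~Banerjee, and A.~Goel. Bidirectional PageRank estimation: From average-case to worst-case. In \emph{WAW}, 2015. arXiv:1507.08705.
\bibitem{bippr} P.~Lofgren, S.~Banerjee, and A.~Goel. Personalized PageRank estimation and search: A bidirectional approach. In \emph{WSDM}, 2016.
\bibitem{fastppr} P.~Lofgren, S.~Banerjee, A.~Goel, and C.~Seshadhri. FAST-PPR: Scaling Personalized PageRank estimation for large graphs. In \emph{KDD}, 2014.
\end{thebibliography}

\end{document}
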